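\documentclass[12pt,onecolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{Outlier Pursuit via Two Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Outlier Pursuit splits a data matrix into a low-rank part and a column-sparse part by minimizing a weighted sum of the nuclear norm and the $\ell_{1,2}$ norm. Xu, Caramanis and Sanghavi proved that it finds the subspace of the uncorrupted points, and the outliers, whenever the fraction $\gamma$ of outliers satisfies $\gamma/(1-\gamma)\le 9/(121\mu r)$, where $r$ is the rank and $\mu$ the incoherence. Their proof constructs a dual certificate for the solution of an oracle problem.

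We prove this theorem in two paragraphs of linear algebra, with no oracle problem, duality or subgradients. If a decomposition flags an uncorrupted point, or has the wrong column space, we write down a cheaper one. The argument needs only $\gamma/(1-\gamma)<1/(\mu r)$, and the constant $1$ is the best possible for any algorithm. The same approach proves their guarantee for noisy data, and removes a factor $\sqrt n$ from its error bounds, where $n$ is the number of points.
\end{abstract}

\section{Introduction}

Consider a data matrix
$$
M=L_0+C_0,
$$
most of whose columns lie in an unknown low-dimensional subspace. These columns make up $L_0$. The others, which make up $C_0$, are outliers of arbitrary position, length and direction. When does a convex program find both the subspace and the outliers?

Xu, Caramanis and Sanghavi \cite{XCS} answered this question for {\em Outlier Pursuit}, which minimizes $\|L\|_*+\lambda\|C\|_{1,2}$ over all decompositions $M=L+C$. The obstacle they faced is that the minimizer is usually not $(L_0,C_0)$, so there is no explicit pair whose optimality can be certified. They obtain a candidate from an oracle problem in which the correct column space and support are imposed. They then construct a dual certificate for it, with two correction terms, one of them a Neumann series. Further arguments control the incoherence of the candidate and pass from this one minimizer to all minimizers.

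{\em Our results:} We show that no candidate is needed, because a wrong decomposition can be improved directly. If $C$ is non-zero on the uncorrupted columns, moving those columns into $L$ lowers the objective. If $C$ vanishes there but the column space of $L$ is too large, moving a rank-one matrix from $L$ into $C$ lowers the objective. The first comparison needs a lower bound on $\lambda$, the second needs an upper bound, and together they are the whole proof (Section~\ref{sec:proof}). They also raise the constant $9/121$ of \cite{XCS} to the sharp value $1$. Section~\ref{sec:noise}, which the noiseless proof does not use, extends the two comparisons to noisy data.

\subsection*{Related Work}

The closest work is \cite{XCS} itself. Its appendix obtains the threshold $1/(\mu r)$ in the special case where all outliers are orthogonal to the true subspace, so that $(L_0,C_0)$ can be certified directly. Our proof reaches this threshold for arbitrary outliers. The oracle problem and certificate of \cite{XCS} were adapted to Low-Rank Representation in \cite{LXY}. Other work treats missing entries \cite{CXCS}, allows more outliers under further assumptions on them \cite{ZLZC}, or replaces the convex program by iterative thresholding \cite{CJN}; the last of these has a subspace error of order $\sqrt r$ times the norm of the noise. Maunu and Lerman \cite{ML} compare the guarantees for adversarial outliers, and quote the constant of \cite{XCS} for Outlier Pursuit. We know of no earlier proof of the theorem that avoids the certificate.

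Two of our ingredients have precedents. Multiplying by an orthogonal projector to reduce a nuclear norm is a standard device. It appears in the appendix of \cite{XCS}, and projection onto the row space of the data is central to the analysis of Low-Rank Representation \cite{LRR}. Second, McCoy and Tropp \cite{MT}, who proposed the same convex program independently, showed by duality that the leverage scores of an optimal $L$ are at most $\lambda^2$; a similar bound for the oracle solution is used in \cite{XCS}. Our second comparison is a primal version of this idea. In the noisy case we use their bound itself, and include a proof (Lemma~\ref{lem:leverage}).

\section{Problem Setup}

We use the model of \cite{XCS}. The data matrix is $M=L_0+C_0\in\R^{p\times n}$. The set $\II_0$ of non-zero columns of $C_0$ satisfies $|\II_0|\le\gamma n$, where $0<\gamma<1$. The matrix $L_0$ vanishes on the columns in $\II_0$, and has rank $r$ and compact Singular Value Decomposition (SVD) $L_0=U_0\Sigma_0V_0^\top$. The goal is to find its column space $\col(L_0)$ and the set $\II_0$. In the noisy case we observe $M+N$ in place of $M$.

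\subsection{Incoherence}

{\bf Definition:} The matrix $L_0$ has {\em incoherence parameter} $\mu$ if
\begin{equation}\label{eq:rho}
\max_i\|V_0^\top\be_i\|_2\le\rho,\qquad\text{where}\quad \rho\triangleq\sqrt{\frac{\mu r}{(1-\gamma)n}}
\end{equation}
and $\be_i$ is the $i^{th}$ standard basis vector. Since $\rho$ increases with $\gamma$, this inequality remains true when the exact fraction of outliers is replaced by an upper bound.

{\bf Other Notation and Preliminaries:} We write $A_i$ for the $i^{th}$ column of $A$, and $\|A\|_{1,2}=\sum_i\|A_i\|_2$. The nuclear, spectral and Frobenius norms are $\|A\|_*$, $\|A\|$ and $\|A\|_F$. Three orthogonal projectors on $\R^n$ appear throughout: the diagonal projector $S$ onto the coordinates in $\II_0$, its complement $J=I-S$, and $\Pi=V_0V_0^\top$. Thus $AS$ keeps the outlier columns of $A$, and $AJ$ keeps the others. From $L_0S=0$ and $C_0=C_0S$ we get
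\begin{equation}\label{eq:basic}
\Pi S=S\Pi=0,\qquad MJ=L_0=M\Pi .
\end{equation}
We use the standard inequality $\|AB\|_*\le\|A\|_*\|B\|$, and in the noisy case also $\|AB\|_*\le\|A\|_F\|B\|_F$.

\section{Main Results and Consequences}

\subsection{Algorithm}

For a parameter $\lambda>0$, define the {\em cost} of a pair of matrices as
$$
f(L,C)\triangleq\|L\|_*+\lambda\|C\|_{1,2}.
$$
The two programs of \cite{XCS} are
\begin{align}
&\text{\bf Outlier Pursuit:} &&\text{minimize } f(L,C)\ \text{ subject to } L+C=M; \label{eq:op}\\
&\text{\bf Noisy Outlier Pursuit:} &&\text{minimize } f(L,C)\ \text{ subject to } \|M+N-L-C\|_F\le\varepsilon. \label{eq:nop}
\end{align}
The algorithm reports $\col(L)$ as the subspace and the non-zero columns of $C$ as the outliers.

\subsection{Performance}

We call a decomposition $M=L+C$ {\em correct} if
$$
CJ=0\qquad\text{and}\qquad\col(L)=\col(L_0).
$$
Since $C_i=0$ forces $M_i=L_i\in\col(L)$, a correct decomposition satisfies
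$$
\{i: M_i\notin\col(L_0)\}\ \subseteq\ \{i: C_i\neq0\}\ \subseteq\ \II_0 .
$$
So it flags every outlier outside the recovered subspace, and no uncorrupted point. When no outlier lies in the true subspace, as \cite{XCS} assumes, the three sets coincide.

\begin{theorem}[Noiseless Case]\label{thm:main}
Let $L_0$ have rank $r$ and incoherence parameter $\mu$, and let $C_0$ have at most $\gamma n$ non-zero columns. If
\begin{equation}\label{eq:range}
\sqrt{\frac{\mu r}{(1-\gamma)n}}\ <\ \lambda\ <\ \frac{1}{\sqrt{\gamma n}},
\end{equation}
then every optimal solution of (\ref{eq:op}) is correct. Such a $\lambda$ exists exactly when
\begin{equation}\label{eq:threshold}
\frac{\gamma}{1-\gamma}<\frac{1}{\mu r}.
\end{equation}
\end{theorem}

This contains Theorem~1 of \cite{XCS}. Indeed, if $\gamma/(1-\gamma)\le 9/(121\mu r)$, then $\rho\sqrt{\gamma n}\le 3/11<3/7<1$, so their choice $\lambda=3/(7\sqrt{\gamma n})$ satisfies (\ref{eq:range}). So does every $\lambda$ in the range of their Theorem~4, whose lower endpoint exceeds $\rho$ and whose upper endpoint is at most $1/(2\sqrt{\gamma n})$.

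\begin{theorem}[Noisy Case]\label{thm:noise}
Let $L_0$ and $C_0$ be as above, let $\|N\|_F\le\varepsilon$, and suppose that
\begin{equation}\label{eq:noisyhyp}
\frac{\gamma}{1-\gamma}\le\frac{9}{1024\,\mu r},\qquad \lambda=\frac{\sqrt{9+1024\,\mu r}}{14\sqrt n}.
\end{equation}
Then for every optimal solution $(L,C)$ of (\ref{eq:nop}) there is a correct decomposition $M=\tilde L+\tilde C$ with
$$
\|L-\tilde L\|_F\le 10\,\varepsilon,\qquad \|C-\tilde C\|_F\le 9\,\varepsilon .
$$
\end{theorem}

The hypotheses and the value of $\lambda$ are those used for Theorem~2 of \cite{XCS}, where the bounds are $10\sqrt n\,\varepsilon$ and $9\sqrt n\,\varepsilon$.

No algorithm can be guaranteed to succeed when equality holds in (\ref{eq:threshold}). This follows from a known example, recorded in \cite[Example~1]{ML} and attributed there to an author of \cite{XCS}. Let the columns of $M$ be $m$ copies of each of $r+1$ orthonormal vectors. Declaring any one group to be the outliers gives an instance with rank $r$, $\mu=1$ and $\gamma/(1-\gamma)=1/r$. These $r+1$ instances have the same data and different true subspaces.

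\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Let $(L,C)$ be any optimal solution of (\ref{eq:op}).

\subsection*{Roadmap of the Proof}
\begin{enumerate}
\item Using $\lambda>\rho$, we show that $CJ=0$.
\item Using this and $\lambda\sqrt{\gamma n}<1$, we show that $\col(L)=\col(L_0)$.
\end{enumerate}

\subsection{Recovering the Column Support}

Compare $(L,C)$ with the feasible pair $(L+CJ,\,CS)$. By (\ref{eq:basic}),
$$
L+CJ\;=\;LS+MJ\;=\;LS+M\Pi\;=\;L(S+\Pi)+C\Pi .
$$
Since $S\Pi=0$, the matrix $S+\Pi$ is an orthogonal projector, so $\|L(S+\Pi)\|_*\le\|L\|_*$. Also $C\Pi=\sum_{i\notin\II_0}C_i(\Pi\be_i)^\top$, and by (\ref{eq:rho}) the $i^{th}$ term has nuclear norm at most $\rho\|C_i\|_2$. Therefore
$$
f(L+CJ,\,CS)\;\le\;\|L\|_*+\rho\|CJ\|_{1,2}+\lambda\|CS\|_{1,2}\;=\;f(L,C)-(\lambda-\rho)\|CJ\|_{1,2}.
$$
As $\lambda>\rho$, optimality forces $CJ=0$.

\subsection{Recovering the Column Space}

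Now $LJ=L_0$, so $\col(L)\supseteq\col(L_0)$. Suppose the inclusion is strict. Take a non-zero $w\in\col(L)$ orthogonal to $\col(L_0)$, scaled so that $v=L^\top w$ is a unit vector. Since $Jv=L_0^\top w=0$, the vector $v$ is supported on $\II_0$, and so $\|v\|_1\le\sqrt{\gamma n}$. Let $L=U\Sigma V^\top$ be the compact SVD, and let $t>0$ be the smallest diagonal entry of $\Sigma$. As $v$ lies in the row space of $L$, we have $v=Vz$ for a unit vector $z$. Put $\Delta=t\,(Uz)v^\top$. Then $L-\Delta=U(\Sigma-tzz^\top)V^\top$, and the middle factor is positive semidefinite. Hence
$$
\|L-\Delta\|_*=\tr(\Sigma-tzz^\top)=\|L\|_*-t,
\qquad\text{while}\qquad
\lambda\|\Delta\|_{1,2}=\lambda t\|v\|_1\le\lambda\sqrt{\gamma n}\;t<t .
$$
So the feasible pair $(L-\Delta,\,C+\Delta)$ costs less than $(L,C)$, a contradiction. Thus $\col(L)=\col(L_0)$, and Theorem~\ref{thm:main} is proved. \hfill$\blacksquare$

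\section{Proof of Theorem~\ref{thm:noise}: The Noisy Case}\label{sec:noise}

Let $(L,C)$ be any optimal solution of (\ref{eq:nop}), and put $Z=L+C-M$, so that $\|Z\|_F\le2\varepsilon$. Moving a matrix between $L$ and $C$ preserves feasibility, and so cannot lower the cost. The next two lemmas are quantitative forms of the two comparisons. In the first, we move only a fraction of each uncorrupted column of $C$, proportional to its length. This weighting is what avoids the factor $\sqrt n$.

\begin{lemma}\label{lem:inliers}
We have $(\lambda-\sqrt2\,\rho)\,\|CJ\|_F\le2(\lambda+\rho)\,\varepsilon$.
\end{lemma}

\begin{IEEEproof}
Let $a=\|CJ\|_F$; we may assume $a>0$. By (\ref{eq:basic}), $K=J-\Pi$ is an orthogonal projector with $K\Pi=0$ and $MK=0$. Hence $LK=ZK-CK$ and $\|C\Pi\|_F^2+\|CK\|_F^2=a^2$, which give
\begin{equation}\label{eq:split}
\|C\Pi\|_F+\|LK\|_F\le\sqrt2\,a+2\varepsilon .
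\end{equation}
Let $D$ be the diagonal matrix with $D_{ii}=\|C_i\|_2/a$ for $i\notin\II_0$, and $D_{ii}=0$ otherwise. Then $\|D\|_F=1$ and $0\preceq D\preceq I$, and (\ref{eq:rho}) gives $\|D\Pi\|_F=\|\Pi D\|_F\le\rho$. Put $\Delta=(C-ZK)D$. Since $D=(\Pi+K)D=D(\Pi+K)$, we have $\Delta=C\Pi D-LKD$, and
$$
L+\Delta=L(I-KDK)+(C\Pi)(\Pi D)-(LK)(D\Pi).
$$
As $0\preceq KDK\preceq I$, this identity and (\ref{eq:split}) yield
$$
\|L+\Delta\|_*\le\|L\|_*+\rho\,(\sqrt2\,a+2\varepsilon).
$$
On the other hand, $C-\Delta=C(I-D)+ZKD$. Here $\|C(I-D)\|_{1,2}=\|C\|_{1,2}-a$, and the Cauchy--Schwarz inequality gives $\|ZKD\|_{1,2}\le\|ZK\|_F\|D\|_F\le2\varepsilon$. Therefore
$$
0\le f(L+\Delta,\,C-\Delta)-f(L,C)\le\rho\,(\sqrt2\,a+2\varepsilon)+\lambda\,(2\varepsilon-a),
$$
which rearranges to the claim.
\end{IEEEproof}

\vspace{0.1in}

\begin{lemma}[McCoy and Tropp \cite{MT}]\label{lem:leverage}
If $L=U\Sigma V^\top$ is the compact SVD, then $\|V^\top\be_i\|_2\le\lambda$ for all $i$.
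\end{lemma}

\begin{IEEEproof}
Let $x=V^\top\be_i$ and $\Delta=t\,Ux\,\be_i^\top$, with $t>0$. Apply $\|AB\|_*\le\frac12(\|A\|_F^2+\|B\|_F^2)$ to
$$
L-\Delta=\big(U\Sigma^{1/2}\big)\big(\Sigma^{1/2}V^\top-t\,\Sigma^{-1/2}x\,\be_i^\top\big).
$$
This gives $\|L-\Delta\|_*\le\|L\|_*-t\|x\|_2^2+\frac{t^2}{2}\|\Sigma^{-1/2}x\|_2^2$. Also $\|C+\Delta\|_{1,2}\le\|C\|_{1,2}+t\|x\|_2$. Since the cost cannot decrease, letting $t\to0$ gives $\|x\|_2^2\le\lambda\|x\|_2$.
\end{IEEEproof}

\vspace{0.1in}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:noise}]
Define
$$
\tilde L=L_0+U_0U_0^\top LS,\qquad \tilde C=M-\tilde L,\qquad B=(I-U_0U_0^\top)L .
$$
The decomposition $M=\tilde L+\tilde C$ is correct, because $\tilde LJ=L_0$ and all columns of $\tilde L$ lie in $\col(L_0)$. Using $LJ-L_0=(Z-C)J$, we split each error into two parts with disjoint column supports:
\begin{equation}\label{eq:errors}
L-\tilde L=(Z-C)J+BS,\qquad C-\tilde C=CJ+(Z-B)S .
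\end{equation}
The first condition in (\ref{eq:noisyhyp}) says that $\gamma\le9/(9+1024\mu r)$. With the given $\lambda$, it follows that
$$
\rho\le\tfrac{7}{16}\,\lambda,\qquad \lambda\sqrt{\gamma n}\le\tfrac{3}{14}.
$$
Lemma~\ref{lem:inliers} now gives $\|CJ\|_F\le46\varepsilon/(16-7\sqrt2)\le7.6\,\varepsilon$, and hence $\|(Z-C)J\|_F\le9.6\,\varepsilon$. Next, $B=BVV^\top$, so by Lemma~\ref{lem:leverage},
$$
\|BS\|_F^2\le\|B\|_F^2\,\|V^\top S\|_F^2\le\lambda^2\gamma n\,\big(\|BS\|_F^2+\|BJ\|_F^2\big).
$$
Thus $\|BS\|_F\le\frac{3}{\sqrt{187}}\|BJ\|_F\le\frac14\|BJ\|_F$. Since $BJ=(I-U_0U_0^\top)(Z-C)J$, we obtain $\|BS\|_F\le2.4\,\varepsilon$, and hence $\|(Z-B)S\|_F\le4.4\,\varepsilon$. Substituting in (\ref{eq:errors}),
$$
\|L-\tilde L\|_F^2\le(9.6^2+2.4^2)\,\varepsilon^2\le100\,\varepsilon^2,\qquad
\|C-\tilde C\|_F^2\le(7.6^2+4.4^2)\,\varepsilon^2\le81\,\varepsilon^2,
$$
as required.
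\end{IEEEproof}

{\bf Remark:} The same proof applies whenever $\sqrt2\,\rho<\lambda<1/\sqrt{\gamma n}$, with $10$ and $9$ replaced by constants that depend only on $\rho/\lambda$ and $\lambda\sqrt{\gamma n}$. Such a $\lambda$ exists when $\gamma/(1-\gamma)<1/(2\mu r)$.

\section{Conclusion and Future Direction}

The recovery theorem for Outlier Pursuit separates into two facts, one for each end of the range of $\lambda$. When $\lambda>\rho$, uncorrupted columns are cheaper to keep in $L$ than in $C$, however many outliers there are. When $\lambda<1/\sqrt{\gamma n}$, a direction carried only by the outliers is cheaper to keep in $C$ than in $L$. Neither fact requires knowing the minimizer. We leave open whether the factor $\sqrt2$ in the noisy case can be removed, and whether similar comparisons apply to the partially observed problem of \cite{CXCS}.

{\small
\begin{thebibliography}{9}

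\bibitem{XCS}
H.~Xu, C.~Caramanis, and S.~Sanghavi.
Robust PCA via Outlier Pursuit.
arXiv:1010.4237, 2010. Journal version in {\em IEEE Transactions on Information Theory}, 58(5), 2012. Numbering and constants refer to the arXiv version.

\bibitem{LXY}
G.~Liu, H.~Xu, and S.~Yan.
Exact subspace segmentation and outlier detection by low-rank representation.
In {\em AISTATS}, 2012. arXiv:1109.1646.

\bibitem{CXCS}
Y.~Chen, H.~Xu, C.~Caramanis, and S.~Sanghavi.
Matrix completion with column manipulation: Near-optimal sample-robustness-rank tradeoffs.
{\em IEEE Transactions on Information Theory}, 62(1), 2016. arXiv:1102.2254.

\bibitem{ZLZC}
H.~Zhang, Z.~Lin, C.~Zhang, and E.~Y. Chang.
Exact recoverability of robust PCA via Outlier Pursuit with tight recovery bounds.
In {\em AAAI}, 2015.

\bibitem{CJN}
Y.~Cherapanamjeri, P.~Jain, and P.~Netrapalli.
Thresholding based efficient outlier robust PCA.
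arXiv:1702.05571, 2017.

\bibitem{ML}
T.~Maunu and G.~Lerman.
Robust subspace recovery with adversarial outliers.
arXiv:1904.03275, 2019.

\bibitem{LRR}
G.~Liu, Z.~Lin, S.~Yan, J.~Sun, Y.~Yu, and Y.~Ma.
Robust recovery of subspace structures by low-rank representation.
{\em IEEE Transactions on Pattern Analysis and Machine Intelligence}, 35(1), 2013.

\bibitem{MT}
M.~McCoy and J.~A. Tropp.
Two proposals for robust PCA using semidefinite programming.
{\em Electronic Journal of Statistics}, 5:1123--1160, 2011. The leverage bound is Theorem~3.2 of arXiv:1012.1086.

\end{thebibliography}
}

\end{document}
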